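\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{example}{Example}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\ox}{\otimes}
\newcommand{\dg}{\dagger}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb E}
\newcommand{\CC}{\mathbb C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
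\newcommand{\cV}{\mathcal V}

\begin{document}

\title{\textbf{The Virtual Non-Markovianity of Random Pure States}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a virtual quantum Markov chain, a lost subsystem $C$ can be restored by a signed combination of channels acting on $B$. The virtual non-Markovianity $\nu$ is the logarithm of the least sampling overhead of such a recovery. We ask how large $\nu$ is for a Haar random pure state. Suppose that $d_A$, $d_C$ and $d_B/d_A$ are at least a fixed power of $d=d_Ad_Bd_C$. We prove that, with high probability, the overhead is
\[
\max_{n=0,1,2,\dots}\ (d_A/d_B)^n\min\{d_C^{\,n},\sqrt d\,\}
\]
up to polylogarithmic factors, and that this remains true if any fixed trace-norm error below $2$ is allowed. There are thus infinitely many phases: for each $n\geq1$ there is one in which $\nu$ is, to leading order, $n$ times the conditional mutual information. We also locate the threshold for bounded overhead at $d_B=d_Ad_C/2$. A constant factor above it, the overhead is bounded once $d_C$ exceeds a constant. A constant factor below it, the overhead grows at least as a power of $d_A$ for fixed $d_C$, although the conditional mutual information stays bounded.
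\end{abstract}

\section{Introduction}

A state $\rho_{ABC}$ is a quantum Markov chain when a channel on $B$ undoes the loss of $C$:
\begin{equation}\label{eq:rec}
\cR_{B\to BC}(\rho_{AB})=\rho_{ABC}.
\end{equation}
This happens exactly when the conditional mutual information $I(A:C|B)$ vanishes~\cite{HJPW}. In general, some channel achieves fidelity at least $2^{-I(A:C|B)}$~\cite{FR}.

Chen, Zhu, He, Jing and Wang~\cite{VQMC} relaxed Eq.~\eqref{eq:rec} by allowing $\cR$ to be any Hermitian-preserving and trace-preserving (HPTP) map. They called the resulting states \emph{virtual quantum Markov chains} (VQMCs). An HPTP map is a combination $c_1\cN_1-c_2\cN_2$ of channels, and quasiprobability sampling simulates it with overhead $c_1+c_2$~\cite{TBG,JWW,RTG}. The logarithm of the least overhead of a recovery is the \emph{virtual non-Markovianity} $\nu$.

What is known about the size of $\nu$ comes mainly from examples. Ref.~\cite{VQMC} gives a semidefinite program, proves additivity, and reports a numerical correlation between $\nu$ and $I(A:C|B)$ on random three-qubit states. Liu, Lin and Xu~\cite{LLX} bound the overhead of approximate recovery by singular values of a restricted partial trace. They also construct families in which either one of $\nu$ and $I(A:C|B)$ diverges while the other stays bounded.

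What, then, does it cost to recover a \emph{typical} state of a large system? For recovery by channels the answer is standard. A Haar random pure state is almost perfectly recoverable when
\begin{equation}
\lambda=\frac{d_Ad_C}{d_B}
\end{equation}
is small, which is the decoupling condition for random codes~\cite{Page,HP}. If $\lambda\geq1$, $d_A\leq d_B$ and $d_C\leq d_Ad_B$, then $I(A:C|B)=\log\lambda+O(1)$. A natural guess is that virtual recovery only has to amplify a fidelity of order $1/\lambda$, at an overhead of order $\lambda$. To our knowledge this question has not been studied.

In this paper we show that the guess describes only the first of infinitely many phases. Let $d=d_Ad_Bd_C$, and let $d_A$, $d_C$ and $d_B/d_A$ be at least a fixed power of $d$. Then, with high probability,
\begin{equation}\label{eq:intro}
\nu=\max_{n=0,1,2,\dots}\Big[\min\Big\{n\log d_C,\ \tfrac12\log d\Big\}-n\log\frac{d_B}{d_A}\Big]+O(\log\log d)
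\end{equation}
(cf.~Theorem~\ref{thm:main}). The same formula holds for recovery with any fixed trace-norm error below $2$. For each integer $n\geq1$ there is an open range of relative system sizes in which $\nu=n\,I(A:C|B)+O(\log\log d)$ (cf.~Corollary~\ref{cor:cmi}).

Furthermore, we find a threshold at $\lambda=2$ (cf.~Theorem~\ref{thm:threshold}). For $\lambda\leq2-\eta$ and $d_C$ larger than a constant depending on $\eta$, the overhead is bounded. For $\lambda\geq2+\eta$, $\nu$ is at least of order $\log d_A/\log d_C$, up to an additive constant. As a consequence, restoring three lost qubits of a random state can require an overhead exponential in the size of $A$.

The integer $n$ has an informal explanation. The adjoint of the noise, a simple relative of the Petz map~\cite{BK}, returns the right state with weight about $1/\lambda$, together with an error term. Cancelling this term costs another factor $\lambda$ and leaves a new error term whose rank is $d_C^2$ times larger. The cost keeps growing until the error fills the whole space. The main work is to prove that no recovery map avoids this cascade. We do so by building dual witnesses on a Fock space and transferring them to finite dimensions with a minimal-cut estimate.

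\section{Virtual recovery of random states}\label{sec:setup}

We write $a,b,c$ for $d_A,d_B,d_C$, and set
\begin{equation}
d=abc,\qquad t=\frac ba,\qquad \lambda=\frac ct,\qquad \varrho_n=\frac{c^{2n-1}}{ab}.
\end{equation}
Logarithms are to base $2$. The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. For a linear map, $\|\cdot\|_\diamond$ is the diamond norm, $\|\cdot\|_{2\to2}$ is the norm induced by $\|\cdot\|_2$, and $\dg$ is the adjoint. We put $\Ad_x(X)=xXx^\dg$. A completely positive map satisfies $\|\cM\|_\diamond=\|\cM^\dg(I)\|$.

The letter $\kappa$ denotes positive constants that may change from line to line. We write $X\lesssim Y$ for $X\leq\kappa(\log d)^\kappa Y$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $a\to\infty$, along any sequence of dimensions satisfying the stated hypotheses.

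The least overhead of an HPTP map equals its diamond norm~\cite[Theorem 3]{RTG}. We use this form of the definition, and we allow an error as in~\cite{LLX}.

\begin{definition}[Virtual non-Markovianity]
For $\eps\geq0$, let
\begin{equation}
\nu_\eps(\rho_{ABC})=\log\min\big\{\|\cR\|_\diamond:\ \cR_{B\to BC}\text{ is HPTP},\ \|\cR(\rho_{AB})-\rho_{ABC}\|_1\leq\eps\big\},
\end{equation}
with $\min\emptyset=\infty$, and let $\nu=\nu_0$.
\end{definition}

Clearly $0\leq\nu_\eps\leq\nu$. We assume throughout that $c\geq2$ and $a\leq b$. If $a>b$, a generic pure state has operator Schmidt rank $\min\{a,bc\}^2>b^2$ across $A:BC$, so it is not a VQMC.

\paragraph{Gaussian model}
Let $G$ be an $a\times b\times c$ tensor of independent standard complex Gaussians. Let $K_1,\dots,K_c$ be its $b\times a$ slices divided by $\sqrt b$, viewed as maps from a copy $A'$ of $A$ to $B$. Define
\begin{equation}
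V=\sum_lK_l\ox\ket l_C,\qquad \cN(X)=\sum_lK_lXK_l^\dg,\qquad \Delta=\frac{V^\dg V}{c}=I+h .
\end{equation}
To a matrix $x$ with domain $A'$ we associate the vector $\ket x=a^{-1/2}\sum_i\ket i_A\ox x\ket i$, so that $\langle x|y\rangle=\tr(x^\dg y)/a$. Let $\Phi=\proj I$. Unless stated otherwise, maps act on the second tensor factor. With $\tau=\tr\Delta/a$, the state
\begin{equation}
\psi_{ABC}=\frac{V\Phi V^\dg}{c\tau}
\end{equation}
is a Haar random pure state, and $\psi_{AB}=\cN(\Phi)/(c\tau)$.

We use two standard facts about an $N\times k$ standard complex Gaussian matrix $Z$ with $k\leq N$~\cite[Chapter 6]{AS}. Both hold with probability tending to one as $k\to\infty$.
\begin{itemize}
\item[(G1)] $\|Z^\dg Z-NI\|\leq\kappa\sqrt{Nk}$.
\item[(G2)] If $k\leq(1-\theta)N$, the least singular value of $Z$ is at least $\kappa_\theta\sqrt N$, where $\kappa_\theta>0$ depends only on $\theta>0$.
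\end{itemize}
Put $\Lambda=\max\{1,\lambda\}$. Applying these facts to $V$ and to $[K_1,\dots,K_c]$ gives, w.h.p.,
\begin{equation}\label{eq:basic}
\|h\|^2\leq\frac{\kappa}{tc},\qquad \|\Delta\|\leq\kappa,\qquad\|\Delta^{-1}\|\leq\kappa,\qquad\|\cN(I)\|\leq\kappa\Lambda .
\end{equation}

Upper bounds on $\nu$ will come from left inverses of $\cN$. Lower bounds will come from operators that overlap $\Phi$ and are almost annihilated by $\cN$.

\begin{proposition}\label{prop:duality}
(i) If $\cL$ is Hermitian-preserving and $\cL\circ\cN=\id$, then $2^{\nu(\psi)}\leq1+2c\|\Delta\|\,\|\cL\|_\diamond$.

(ii) Let $\eps'=\eps\|\Delta\|\,\|\Delta^{-1}\|$. If $\nu_\eps(\psi)$ is finite, every operator $W$ on $AA'$ satisfies
\begin{equation}\label{eq:dual}
2^{\nu_\eps(\psi)}\,\|\Delta^{-1}\|\,\|\cN(W)\|\ \geq\ \lambda\Big(|\tr\Phi W|-\frac{\eps'}2-\eps'\|W-\Phi\|\Big).
\end{equation}
\end{proposition}

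\begin{proof}
For (i), fix a state $\sigma_0$ on $BC$ and take
\[
\cR(Y)=V\cL(Y)V^\dg+\big(\tr Y-\tr V\cL(Y)V^\dg\big)\sigma_0 .
\]
This map is HPTP, obeys the stated bound, and sends $\cN(X)$ to $VXV^\dg$.

For (ii), let $\cR$ be optimal and let $\sigma=\cR(\psi_{AB})$. Put $V^+=(V^\dg V)^{-1}V^\dg$, $\cL=\Ad_{V^+}\circ\cR$ and $\cM=\cL\circ\cN$. Then $\|V^+\|^2=\|\Delta^{-1}\|/c$ and
\[
\cM(\Phi)-\Phi=c\tau\,V^+(\sigma-\psi)V^{+\dg}.
\]
This operator has trace norm at most $\eps'$. Its overlap with $\Phi$ is at most $\eps'/2$ in modulus, because $\sigma-\psi$ is Hermitian and traceless.

Write $\cM=\sum_ks_k\Ad_{x_k}$ with real $s_k$. Then $\cM^\dg=\sum_ks_k\Ad_{x_k^\dg}$, so the antiunitary $\ket x\mapsto\ket{x^\dg}$ carries $\cM(\Phi)$ to $\cM^\dg(\Phi)$. It also fixes $\Phi$, so both estimates hold for $\cM^\dg(\Phi)-\Phi$. Therefore $|\tr W\cM^\dg(\Phi)|$ is at least the bracket in Eq.~\eqref{eq:dual}.

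On the other hand, $\tr W\cM^\dg(\Phi)=\tr\cN(W)\cL^\dg(\Phi)$. The unnormalized Choi matrices of $\cL$ and $\cL^\dg$ have the same trace norm, which is at most $b\|\cL\|_\diamond$. Hence
$\|\cL^\dg(\Phi)\|_1\leq t\|\cL\|_\diamond\leq\|\Delta^{-1}\|\,\|\cR\|_\diamond/\lambda$.
H\"older's inequality completes the proof.
\end{proof}

\paragraph{Fock space}
To construct $W$ we use the Fock space model of Gaussian matrices~\cite{Voi} and its free Wick polynomials (see, e.g.,~\cite{EP}). Let $\cF=\bigoplus_{k\geq0}(\CC^c)^{\ox k}$, with orthonormal basis $e_w$ indexed by words $w$ over $\{1,\dots,c\}$. Let $P_k$ project onto level $k$, the span of the words of length $k$. Define
\begin{equation}
\ell_je_w=e_{jw},\qquad S=c^{-1/2}\sum_j\ell_j\ell_j,\qquad \cU(z)=\sum_j\ell_jz\ell_j^\dg .
\end{equation}
Then $\ell_i^\dg\ell_j=\delta_{ij}I$, and $S$ is an isometry.

For a nonempty word write $w=w_1w'$. Define matrices $x_w$ by $x_\emptyset=I$, $x_j=K_j$ and
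\begin{equation}\label{eq:words}
x_{jw}=\begin{cases}K_jx_w-t^{-1/2}\delta_{jw_1}x_{w'},&|w|\text{ even},\\[2pt]
t^{1/2}\big(K_j^\dg x_w-\delta_{jw_1}x_{w'}\big),&|w|\text{ odd}.\end{cases}
\end{equation}
Let $\Xi e_w=\ket{x_w}$. This vector lies in $AA'$ for even $|w|$ and in $AB$ for odd $|w|$, and we regard these two spaces as orthogonal. For $z$ supported on finitely many levels put $\widehat z=\Xi z\Xi^\dg$. In particular $\widehat P_0=\Phi$.

Set $\mathsf k_j=\ell_j+t^{-1/2}\ell_j^\dg$ and $\cN_\cF(\omega)=\sum_j\mathsf k_j\omega\mathsf k_j^\dg$. By Eq.~\eqref{eq:words}, $K_j\Xi=\Xi\mathsf k_j$ on the even levels. Hence
\begin{equation}\label{eq:intertwine}
\cN(\widehat\omega)=\widehat{\cN_\cF(\omega)}
\end{equation}
for $\omega$ supported on finitely many even levels. Since $\mathsf k_i\ell_j=\ell_i\ell_j+t^{-1/2}\delta_{ij}I$, we also have
\begin{equation}\label{eq:cancel}
\cN_\cF(P_0)=P_1,\qquad
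\cN_\cF\big(\lambda^{-1}\cU(z)\big)=z+\lambda^{-1/2}(Sz+zS^\dg)+\lambda^{-1}\cU^2(z).
\end{equation}
These identities are exact in every dimension. The last one lets us cancel an unwanted term $z$ at the price of smaller terms on higher levels.

A \emph{monomial of type $(p,q)$} is an operator obtained from $P_1$ by $p$ applications of $\cU^2$ and $q$ applications of $z\mapsto Sz$ or $z\mapsto zS^\dg$, in any order. The next proposition collects the estimates needed for Theorem~\ref{thm:main}. It is proved in Appendix~\ref{app:networks}.

\begin{proposition}\label{prop:norms}
Fix $p,q\geq0$ and $n\geq2$. The following hold w.h.p., with constants depending only on $p,q,n$.

(i) If $\lambda\geq1$, every monomial $z$ of type $(p,q)$ satisfies
\[
\|\widehat z\|\lesssim1+\varrho_{p+1},\qquad \|\widehat{\cU(z)}\|\lesssim1+c^{2p+2}/a^2 .
\]

(ii) If $\lambda\geq1$ and $1\leq\varrho_n\leq c^2$, there is an operator $Z$ on $AA'$ with
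\[
\|Z\|\lesssim\varrho_n/\lambda,\qquad\|\widehat P_{2n-1}-\cN(Z)\|\lesssim\sqrt{\varrho_n}.
\]

(iii) With $H_{jl}=K_j^\dg K_l-\delta_{jl}I$, the map
\[
\Theta(X)=\sum_{j,l}H_{jl}XH_{jl}^\dg-\frac{c^2}b\big(\tr(\Delta X)\Delta-\tr(hX)h\big)
\]
satisfies $\|\Theta\|_{2\to2}\lesssim\lambda$.
\end{proposition}

\section{Quantifying typical non-Markovianity}\label{sec:main}

For integers $n\geq0$ define
\begin{equation}
\gamma_n=t^{-n}\min\{c^n,\sqrt d\,\}=\frac{\lambda^n}{\max\{1,\sqrt{\varrho_n}\}} .
\end{equation}

\begin{theorem}\label{thm:main}
Fix $\delta>0$ and $0\leq\eps<2$. Suppose that $\min\{d_A,\,d_C,\,d_B/d_A\}\geq d^{\,\delta}$. Then a Haar random pure state $\psi_{ABC}$ satisfies, w.h.p.,
\begin{equation}
\Big|\nu_\eps(\psi)-\log\max_{n\geq0}\gamma_n\Big|\leq\kappa\log\log d,
\end{equation}
where $\kappa$ depends only on $\delta$ and $\eps$.
\end{theorem}

\begin{proof}
Let $n_0=\lceil2/\delta\rceil+1$. For $n>n_0$ we have $\gamma_n\leq1=\gamma_0$, so only $n\leq n_0$ matters. We work on the event that Eq.~\eqref{eq:basic} and Proposition~\ref{prop:norms} hold for all $p,q,n\leq2n_0$.

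The operator $T=\cN(\Phi)=\sum_l\proj{K_l}$ is a Wishart matrix. By (G1) we may also assume that
\begin{equation}\label{eq:wishart}
\|T\|\leq\kappa\quad\text{if }\varrho_1\leq1,\qquad\quad\|T-\varrho_1I\|\leq\kappa\sqrt{\varrho_1}\quad\text{if }\varrho_1>1 .
\end{equation}

\medskip\noindent\emph{Upper bound.}
It suffices to treat $\eps=0$. We invert $\cN$ by a Neumann series, a device also used in error mitigation~\cite{WCW}. Let
\[
\cN^\circ(X)=\cN(X)-\frac{\tr\cN(X)}{b}I,\qquad \cL_0=c^{-1}\Ad_{\Delta^{-1}}\circ\,\cN^{\circ\dg},\qquad\cE=\cL_0\circ\cN-\id .
\]
Expanding $K_j^\dg K_l=\delta_{jl}I+H_{jl}$ gives
\[
\cN^{\circ\dg}\cN(X)=c\Delta X\Delta-c\,hXh+\sum_{j,l}H_{jl}XH_{jl}^\dg-\frac{c^2}{b}\tr(\Delta X)\Delta ,
\]
and therefore
\[
\cE(X)=\Delta^{-1}\Big(\frac1c\Theta(X)-hXh-\frac cb\tr(hX)h\Big)\Delta^{-1}.
\]
Eq.~\eqref{eq:basic} and Proposition~\ref{prop:norms}(iii) give $\|\cE\|_{2\to2}\lesssim1/t$. Thus $\cL=\sum_{k\geq0}(-\cE)^k\circ\cL_0$ converges and is a Hermitian-preserving left inverse of $\cN$. We bound each term of this series in two ways.

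First, $c\|\cL_0\|_\diamond\leq2\|\Delta^{-1}\|^2\|\cN(I)\|\leq\kappa\Lambda$ and $\|\cN\|_\diamond=c\|\Delta\|$. Hence $\|\cE\|_\diamond\leq\kappa\Lambda$ and
\begin{equation}\label{eq:first}
c\,\|\cE^{n-1}\circ\cL_0\|_\diamond\leq(\kappa\Lambda)^n .
\end{equation}

Second, let $\{E_\alpha\}$ be a Hermitian orthonormal basis of the $a\times a$ matrices. Consider a map $\cM(Y)=\sum_\alpha\tr(F_\alpha Y)E_\alpha$ with Hermitian $F_\alpha$, and let $J=\sum_\alpha F_\alpha^T\ox E_\alpha$ be its Choi matrix. Then
\begin{equation}\label{eq:square}
\|\cM\|_\diamond\leq\big\|\tr_{A'}|J|\big\|\leq\sqrt{a\,\|\tr_{A'}J^2\|}=\sqrt a\,\Big\|\sum_\alpha F_\alpha^2\Big\|^{1/2}.
\end{equation}
The first inequality follows by splitting $J$ into its positive and negative parts (cf.~\cite{NPPZ}). The second is Kadison's inequality for the unital map $a^{-1}\tr_{A'}$. If $\cM$ is followed by a Hermitian-preserving map $\cM'$ on $A'$, the $F_\alpha$ are mixed by a real matrix of norm $\|\cM'\|_{2\to2}$. The right side of Eq.~\eqref{eq:square} then grows by at most this factor.

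For $\cM=\cN^{\circ\dg}$ we have $F_\alpha=\cN^\circ(E_\alpha)$, and
\[
\sum_\alpha F_\alpha^2=a^2\tr_A\big[\cN^\circ(\Phi)^2\big],\qquad \cN^\circ(\Phi)=T-\tr_BT\ox I/b .
\]
If $\varrho_1>1$, Eq.~\eqref{eq:wishart} gives $\|\cN^\circ(\Phi)\|^2\leq\kappa\varrho_1$, so the sum has norm at most $\kappa a^3\varrho_1=\kappa a\lambda$. If $\varrho_1\leq1$, we use $T^2\leq\kappa T$, $\tr_AT=\cN(I)/a$ and $\|\tr_BT\|/b=\varrho_1\|\Delta\|$. The norm is then at most $\kappa(a\Lambda+a^3\varrho_1^2)\leq\kappa a\Lambda$. In both cases
\begin{equation}\label{eq:second}
c\,\|\cE^{n-1}\circ\cL_0\|_\diamond\leq\kappa\,a\sqrt\Lambda\,\|\cE\|_{2\to2}^{\,n-1}.
\end{equation}

We have $a\sqrt\Lambda\leq d$, and $\|\cE\|_{2\to2}\leq d^{-\delta/2}$ for large $d$. So the terms with $n>n_0$ sum to $O(1)$. Now let $n\leq n_0$. If $\lambda<1$, the $n$-th term is $O(1)$ by Eq.~\eqref{eq:first}. If $\lambda\geq1$, then $a\sqrt\Lambda=\sqrt d/t$, and Eqs.~\eqref{eq:first} and~\eqref{eq:second} show that it is $\lesssim\gamma_n$. Proposition~\ref{prop:duality}(i) now gives $2^{\nu}\lesssim\max_n\gamma_n$.

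\medskip\noindent\emph{Lower bound.}
We prove $\gamma_n\lesssim2^{\nu_\eps}$ for $n\leq n_0$ by induction, the case $n=0$ being trivial. Let $\xi$ be a fixed power of $\log d$ that grows faster than all the factors hidden in our uses of Proposition~\ref{prop:norms}. If $\lambda\leq\xi$, then $\gamma_n\lesssim1$ and there is nothing to prove. Assume $\lambda>\xi$.

Since $\|h\|\to0$, we have $\eps'\to\eps<2$. By Proposition~\ref{prop:duality}(ii), it is enough to find $W$ with
\begin{equation}\label{eq:goal}
\|W-\Phi\|=o(1),\qquad\|\cN(W)\|\lesssim\lambda^{1-n}\max\{1,\sqrt{\varrho_n}\}.
\end{equation}

For $n=1$ and $\varrho_1\leq1$, take $W=\Phi$. For $n=1$ and $\varrho_1>1$, take $W=\Phi-I/a^2$. In the latter case $\cN(W)=T-(I_A/a)\ox\tr_AT$, which has norm at most $2\|T-\varrho_1I\|$. Both cases follow from Eq.~\eqref{eq:wishart}.

Let $n\geq2$ and write $\varrho=\varrho_n$. We have $\gamma_n/\gamma_{n-1}\leq\max\{\lambda/\sqrt\varrho,\,1/t\}$. So the induction hypothesis settles the case $\varrho>\lambda^2/\xi$, and we may assume
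\begin{equation}\label{eq:range}
\varrho\leq\lambda^2/\xi .
\end{equation}
In particular $\varrho\leq c^2$ and $\varrho_{n-1}\leq1$.

We now construct an operator $\omega$ on the even levels of $\cF$. Call $s=2p+q$ the \emph{order} of a monomial of type $(p,q)$. At every stage, $\cN_\cF(\omega)$ is a sum of terms $\pm\lambda^{-s/2}z$ with $z$ a monomial of order $s$. Start with $\omega=P_0$, for which the only term is $P_1$. To \emph{cancel} a term $\pm\lambda^{-s/2}z$, add $\mp\lambda^{-1-s/2}\cU(z)$ to $\omega$. By Eq.~\eqref{eq:cancel}, this replaces the term by two terms of order $s+1$ and one of order $s+2$.

Cancel terms until none has order at most
\[
s_*=\begin{cases}2n-3,&\varrho\leq\lambda,\\ 2n-4,&\varrho>\lambda.\end{cases}
\]
The number of steps is bounded in terms of $n$. Every cancelled monomial has $p\leq n-2$. Hence Proposition~\ref{prop:norms}(i) and Eq.~\eqref{eq:range} give
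\begin{equation}\label{eq:close}
\|\widehat\omega-\Phi\|\lesssim\frac1\lambda\Big(1+\frac{c^{2n-2}}{a^2}\Big)=\frac1\lambda+\frac{\varrho}{\lambda^2}\leq\frac2\xi .
\end{equation}
The left side is thus $o(1)$, by the choice of $\xi$.

The surviving terms have order $s_*+1$ or $s_*+2$. Exactly one of them has $q=0$, namely $(-\lambda)^{1-n}P_{2n-1}$. By Eq.~\eqref{eq:intertwine} and Proposition~\ref{prop:norms}(i), the others contribute to $\|\cN(\widehat\omega)\|$ as follows.
\begin{itemize}
\item If $\varrho\leq\lambda$, each has order $2n-2$ and $p\leq n-2$, or order $2n-1$ and $p\leq n-1$. Their total is $\lesssim\lambda^{1-n}(1+\varrho/\sqrt\lambda)\leq\lambda^{1-n}(1+\sqrt\varrho)$.
\item If $\varrho>\lambda$, each has order at least $2n-3$ and $p\leq n-2$. Their total is $\lesssim\lambda^{3/2-n}\leq\lambda^{1-n}\sqrt\varrho$.
\end{itemize}

It remains to handle the term with $q=0$. If $\varrho\leq1$, then $\|\widehat P_{2n-1}\|\lesssim1$ and we take $W=\widehat\omega$. If $\varrho>1$, we take $W=\widehat\omega-(-\lambda)^{1-n}Z$, with $Z$ from Proposition~\ref{prop:norms}(ii). This correction has norm $\lesssim\varrho/\lambda^2$, so it is $o(1)$ as in Eq.~\eqref{eq:close}. In either case Eq.~\eqref{eq:goal} holds.
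\end{proof}

\paragraph{Relation to the conditional mutual information}
The numerics of~\cite{VQMC} suggested that a function of $I(A:C|B)$ bounds $\nu$ from below. This is false for general states~\cite{LLX}. For the random states of Theorem~\ref{thm:main} it holds to leading order, but the ratio of the two quantities can be any positive integer.

\begin{corollary}\label{cor:cmi}
Under the hypotheses of Theorem~\ref{thm:main}, w.h.p.\ $\nu_\eps(\psi)\geq I(A:C|B)_\psi-O(\log\log d)$. If moreover $\lambda\geq1$ and $\sqrt d/t\leq c^n\leq\sqrt d$ for an integer $n\geq1$, then w.h.p.
\begin{equation}
\nu_\eps(\psi)=n\,I(A:C|B)_\psi+O(\log\log d).
\end{equation}
\end{corollary}

\begin{proof}
For a pure state $I(A:C|B)=H(A)+H(C)-H(B)$, where $H$ is the von Neumann entropy. By (G1), each marginal has operator norm at most $\kappa$ divided by its rank. Each entropy is therefore within $O(1)$ of the logarithm of the rank, which gives $I(A:C|B)=\log\min\{\Lambda,a^2\}+O(1)$.

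The first claim follows from $\gamma_0=1$ and $\gamma_1=\min\{\lambda,a\sqrt\lambda\}\geq\min\{\lambda,a^2\}$. For the second, $c\leq\sqrt d$ implies $\lambda\leq a^2$, so $I(A:C|B)=\log\lambda+O(1)$. Also $\gamma_k=\lambda^k$ for $k\leq n$, while $\gamma_k\leq\sqrt d/t^{n+1}\leq\lambda^n$ for $k>n$.
\end{proof}

\begin{example}
Fix $n\geq1$. Let $A$, $B$ and $C$ consist of $(2n-1)k$, $2nk$ and $2k$ qubits. As $k\to\infty$, w.h.p.
\[
I(A:C|B)_\psi=k+O(1),\qquad\nu(\psi)=nk+O(\log k).
\]
Neither the size of the lost system nor the leading term of the conditional mutual information depends on $n$.
\end{example}

\section{Threshold for bounded sampling overhead}\label{sec:threshold}

Theorem~\ref{thm:main} does not resolve constant values of $\lambda$. In that regime, summing all the terms that contain $S$ in Eq.~\eqref{eq:cancel} changes the factor per cancellation from $\lambda$ to $\lambda-1$. This produces a threshold at $\lambda=2$.

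We need the vectors $\ket{x_w}$ to be nearly orthonormal for words of logarithmic length. The following estimate is proved in Appendix~\ref{app:gram}.

\begin{proposition}\label{prop:gram}
There is a universal constant $\kappa_0\geq1$ with the following property. Suppose that $\lambda\geq1$, that $a$ is sufficiently large and that $1\leq L\leq\log a$. Then the Gram matrix $g$ of $\{\ket{x_w}:|w|\leq L+1\}$ satisfies $\EE\|g-I\|_2^2\leq c^{\kappa_0L}/a^2$.
\end{proposition}

\begin{theorem}\label{thm:threshold}
For every $\eta\in(0,1)$ there are positive constants $c_0,\eps_0,\theta,\kappa$ such that the following hold w.h.p.\ for a Haar random pure state with $d_A\leq d_B$.

(i) If $\lambda\leq2-\eta$ and $d_C\geq c_0$, then $\nu(\psi)\leq\kappa$.

(ii) If $\lambda\geq2+\eta$, then $\displaystyle\nu(\psi)\geq\nu_{\eps_0}(\psi)\geq\theta\,\frac{\log d_A}{\log d_C}-\kappa$.
\end{theorem}

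\begin{proof}
\emph{Part (i).} Let $K=[K_1,\dots,K_c]$, so that $KK^\dg=\cN(I)$. For a constant $\mu>0$ chosen below, put
\[
Q=(KK^\dg+\mu I)^{-1},\qquad F=K^\dg QK,\qquad F_{jl}=K_j^\dg QK_l,\qquad D=\frac1c\sum_lF_{ll}.
\]
Then $0\leq F\leq I$. We first show that $\nu$ is bounded if $D\geq fI$ for a constant $f>1/2$.

Let $\cM=\cN^\dg\circ\Ad_Q\circ\cN=\sum_{j,l}\Ad_{F_{jl}}$. We can write $\cM=c\Ad_D+\cM_1$, where $\cM_1=\sum_{j,l}\Ad_{F_{jl}-\delta_{jl}D}$ is completely positive and
\[
\cM_1^\dg(I)=\sum_l(F^2)_{ll}-cD^2\leq c(D-D^2).
\]
It follows that
\[
\big\|c^{-1}\cM\circ\Ad_{D^{-1}}-\id\big\|_\diamond\leq\|D^{-1}-I\|\leq\frac1f-1<1 .
\]
So $\cM$ is invertible and $c\|\cM^{-1}\|_\diamond\leq1/(f(2f-1))$. Also $\|\cN^\dg\circ\Ad_Q\|_\diamond=\|QKK^\dg Q\|\leq1/(4\mu)$. Proposition~\ref{prop:duality}(i), applied to $\cL=\cM^{-1}\circ\cN^\dg\circ\Ad_Q$, bounds $\nu$ by a constant.

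We now verify the condition on $D$. The shorter side of $K$ has length $r=\min\{b,ac\}\geq ac/(2-\eta)$. Shorten it to $\lfloor(1-\eta/4)r\rfloor$ by deleting rows or columns. By (G2) and interlacing, w.h.p.\ $K$ has at least this many singular values above a positive constant depending only on $\eta$. Since $(1-\eta/4)/(2-\eta)>1/2$, a sufficiently small $\mu$ gives $\tr F/(ac)\geq f'$ w.h.p., for a constant $f'>1/2$.

Conditioned on its spectrum, $F=UF_0U^\dg$ with $U$ Haar distributed on $\mathrm U(ac)$. For a unit vector $y\in\CC^a$, the function $y^\dg Dy=c^{-1}\tr[(yy^\dg\ox I_c)UF_0U^\dg]$ has mean $\tr F/(ac)$. It is $(2/\sqrt c)$-Lipschitz in $U$ for the Hilbert--Schmidt norm. By concentration on the unitary group~\cite[Chapter 5]{Meckes}, it deviates from its mean by more than $u$ with probability at most $2\exp(-ac^2u^2/\kappa)$. A union bound over a $1/4$-net of size $9^{2a}$ gives $\|D-(\tr F/(ac))I\|\leq\kappa/c$ w.h.p. For $c\geq c_0$ we obtain $D\geq fI$ with $f>1/2$.

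\medskip\noindent\emph{Part (ii).} We construct a bounded operator in the kernel of $\cN_\cF$ and then truncate it. Let
\[
Y=(I+\lambda^{-1/2}S)^{-1}=\sum_{j\geq0}(-\lambda^{-1/2}S)^j,\qquad \cV(z)=\cU^2(z)-SzS^\dg .
\]
Identify the levels $k\geq2$ with $(\CC^c)^{\ox2}\ox\cF$. Then $\cV(z)=(I-\phi)\ox z$, where $\phi$ projects onto $c^{-1/2}\sum_je_{jj}$. So $\cV(z)$ has the same norm as $z$ and is supported on $\ker S^\dg$. The spaces $S^j\ker S^\dg$ are mutually orthogonal. Hence on $\ker S^\dg$ the operator $Y$ is $(1-1/\lambda)^{-1/2}$ times an isometry.

Define
\[
z_0=P_1,\qquad y_k=\lambda^{-1}Yz_kY^\dg,\qquad z_{k+1}=\cV(y_k).
\]
Every $z_k$ is supported on $\ker S^\dg$, so $\|y_k\|=(\lambda-1)^{-k-1}$. The right side of the second identity in Eq.~\eqref{eq:cancel} equals $\Ad_{Y^{-1}}(z)+\lambda^{-1}\cV(z)$. Therefore $\cN_\cF(\cU(y_k))=z_k+z_{k+1}$. The map $\cN_\cF$ is bounded in operator norm by $\|\sum_j\mathsf k_j\mathsf k_j^\dg\|\leq(1+\sqrt\lambda)^2\leq4\lambda$. For $\lambda>2$ the series
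\begin{equation}
\omega=P_0-\sum_{k\geq0}(-1)^k\,\cU(y_k)
\end{equation}
thus converges in norm, and it satisfies $\cN_\cF(\omega)=0$, $\ \omega e_\emptyset=e_\emptyset$ and $\|\omega\|\leq1+1/(\lambda-2)$.

By construction, $P_i\omega P_j$ is $\lambda^{-(i+j)/4}$ times an operator that does not depend on $\lambda$. Comparing with the same series at the parameter value $2+\eta/2$ gives
\[
\|P_i\omega P_j\|\leq\Big(1+\frac2\eta\Big)\Big(\frac{2+\eta/2}{2+\eta}\Big)^{(i+j)/4}.
\]
Let $\omega_L$ be the compression of $\omega$ to the levels at most $L$. Summing over the discarded blocks gives $\|\omega-\omega_L\|\leq\kappa2^{-\theta'L}$, with $\theta'>0$ depending only on $\eta$. Hence $\|\cN_\cF(\omega_L)\|\leq\kappa\lambda2^{-\theta'L}$.

Take $L=\lfloor\log a/(\kappa_0\log c)\rfloor$. If $L=0$ the claim is trivial. Otherwise Proposition~\ref{prop:gram} and Markov's inequality give $\|g-I\|\leq a^{-1/4}$ w.h.p. For $W=\widehat{\omega_L}$ we then have, using Eq.~\eqref{eq:intertwine},
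\[
\tr\Phi W=\langle e_\emptyset,\,g\,\omega_L\,g\,e_\emptyset\rangle=1+o(1),\qquad\|W\|\leq\kappa,\qquad\|\cN(W)\|\leq\kappa\lambda2^{-\theta'L}.
\]
For a sufficiently small $\eps_0$, the bracket in Eq.~\eqref{eq:dual} is at least $1/2$. Thus $\nu_{\eps_0}\geq\theta'L-\kappa$.
\end{proof}

\begin{example}
Let $A$, $B$ and $C$ consist of $k$, $k+1$ and $3$ qubits, so that $\lambda=4$. Then $I(A:C|B)\leq6$, and some channel recovers the state with fidelity at least $2^{-6}$~\cite{FR}. Nevertheless, w.h.p.\ every virtual recovery with error at most $\eps_0$ has overhead $2^{\Omega(k)}$.
\end{example}

\section{Discussions}

We have determined the virtual non-Markovianity of a Haar random pure state up to $O(\log\log d)$, when $d_A$, $d_C$ and $d_B/d_A$ are polynomially large. The answer depends on how many rounds of cancellation fit into the Hilbert space. The conditional mutual information does not detect this number. Neither does the error of the first approximation $\cL_0$ measured in Hilbert--Schmidt norm, since $\|\cL_0\circ\cN-\id\|_{2\to2}$ tends to zero in every phase.

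Several cases remain open. For fixed $d_C$ and $\lambda>2$, Theorem~\ref{thm:threshold} gives a power of $d_A$ as a lower bound, but we have not determined the exponent. The threshold is shown to be sharp only as $d_C\to\infty$. We do not know whether, for each fixed $d_C$, every $\lambda<2$ gives bounded overhead. Random mixed states are also not covered, because their recovery does not reduce to finding a left inverse of a single map.

\appendix

\section{Norms of Gaussian networks}\label{app:networks}

In this section we prove Proposition~\ref{prop:norms}. Minimal cuts are known to control random tensor networks, both with identical tensors~\cite{HastingsCut} and with independent ones~\cite{XFQT}. We need a version that allows both $G$ and $\overline G$ and omits the contractions of neighbouring tensors.

We derive it from the iterated noncommutative Khintchine inequality of Haagerup and Pisier~\cite{HaP}, in the form of~\cite[Theorem 2.4]{BLNH}. Let $g^{(1)},\dots,g^{(r)}$ be independent standard Gaussian vectors, and let all index ranges and matrix sizes be at most $N\geq2$. Then
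\begin{equation}\label{eq:nck}
\EE\Big\|\sum_{i_1,\dots,i_r}g^{(1)}_{i_1}\cdots g^{(r)}_{i_r}M_{i_1\dots i_r}\Big\|\leq\kappa_r(\log N)^{r/2}\max\|M^\flat\| .
\end{equation}
The maximum is over the $2^r$ \emph{flattenings} $M^\flat$, the matrices obtained by adjoining each $i_s$ either to the row index or to the column index. The version for complex Gaussians follows by separating real and imaginary parts.

A \emph{network} $\Gamma$ is a finite multigraph with two terminals, called row and column. Each edge $e$ has a type $A$, $B$ or $C$ and the corresponding dimension $d_e$. Every non-terminal vertex carries $G$ or $\overline G$ and meets exactly one edge of each type. The \emph{value} of $\Gamma$ is the matrix obtained by contracting the tensors along the edges and multiplying by $\prod_ed_e^{-1/2}$. The edges at the two terminals supply its row and column indices.

By Wick's theorem~\cite[Chapter 3]{Janson}, the value is a sum over partial matchings of $G$-vertices with $\overline G$-vertices. Each matched pair is replaced by its covariance, and the unmatched entries form a Wick product. The \emph{reduced value} $M(\Gamma)$ is the sum over those matchings in which no two adjacent vertices are matched to each other. The weight of a cut separating the terminals is the product of $d_e$ over its edges, and $\cut(\Gamma)$ is the least such weight.

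\begin{proposition}\label{prop:cut}
For a fixed network $\Gamma$, we have $\EE\|M(\Gamma)\|\lesssim\cut(\Gamma)^{-1/2}$. By Markov's inequality, $\|M(\Gamma)\|\lesssim\cut(\Gamma)^{-1/2}$ w.h.p.
\end{proposition}

\begin{proof}
Fix an admissible matching with $r$ unmatched vertices. For $r\geq1$, write $G=r^{-1/2}\sum_{s=1}^rG^{(s)}$ with independent copies $G^{(s)}$. Place $G^{(s)}$, or its conjugate, at the $s$-th unmatched vertex. The conditional expectation of the resulting product given $G$ is $r^{-r/2}$ times the original Wick product~\cite[Chapter 4]{Janson}. By Jensen's inequality and Eq.~\eqref{eq:nck}, it suffices to bound every flattening by $\cut(\Gamma)^{-1/2}$. For $r=0$ the only flattening is the term itself.

A flattening puts each unmatched vertex on the row side or the column side. The covariances splice the edges into strands, each of a single type, and the flattening is a tensor product over the strands. Including the normalization, a strand of $k$ edges of dimension $m$ contributes to the norm
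\[
m^{1-k/2}\ \text{ if it is closed},\qquad m^{(1-k)/2}\ \text{ if its ends are on the same side},\qquad m^{-k/2}\ \text{ otherwise}.
\]

Let $\varphi$ be $0$ on the row side, $1$ on the column side and $1/2$ at matched vertices. We claim that each strand contributes at most $\prod_{e=uv}m^{-|\varphi(u)-\varphi(v)|/2}$, where the product runs over its edges.
\begin{itemize}
\item A closed strand has $k\geq2$, since adjacent vertices are not matched. It contributes at most $1$, and the product equals $1$.
\item For an open strand with $k=1$, the contribution equals the product.
\item An open strand with $k\geq2$ contributes at most $m^{-1/2}$. The product equals $m^{-1/2}$, from the first and last edges.
\end{itemize}
Finally, $\prod_{e=uv}d_e^{|\varphi(u)-\varphi(v)|}$ over all edges is the geometric mean of the weights of the cuts $\{\varphi=0\}$ and $\{\varphi\leq1/2\}$. It is therefore at least $\cut(\Gamma)$.
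\end{proof}

\paragraph{Words as paths}
For a word $w$ of length $k$, consider a path with vertices $1,\dots,k$, numbered from the left, and two end edges. Its edges alternate between types $A$ and $B$, and the right end edge has type $A$. The vertices alternate between $G$ and $\overline G$, ending with $G$, and their $C$-indices are fixed to $w$. Then $\ket{x_w}$ is the reduced value of this path, with the normalization applied only to the edges of types $A$ and $B$.

This follows by induction from Eq.~\eqref{eq:words}. Multiplying by a new Gaussian factor produces all the matchings of the new vertex. Since $\EE K_j^\dg K_l=\delta_{jl}I$ and $\EE K_jK_l^\dg=\delta_{jl}I/t$, the subtracted term removes exactly those that match it to its neighbour. The normalizations agree because
\[
a^{-1/2}\,t^{\lfloor k/2\rfloor/2}\,b^{-k/2}=a^{-(\lfloor k/2\rfloor+1)/2}\,b^{-\lceil k/2\rceil/2}.
\]
By the multiplication rule for Wick products, a product of two reduced paths is the sum over the matchings that match no neighbours within either path.

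\begin{proof}[Proof of Proposition~\ref{prop:norms}]
In (i) and (ii) we use $a\leq b\leq ac$.

\medskip\noindent\emph{Part (i).} Write $z=uv^\dg$, where $u,v:(\CC^c)^{\ox(2p+1)}\to\cF$ insert copies of $c^{-1/2}\sum_je_{jj}$ at certain positions $(2i-1,2i)$. Then $\Xi u=c^{(2p+1)/2}M(\Gamma)$ for the following network $\Gamma$. It is a path with an odd number of vertices whose two end edges go to the row terminal. Each inserted pair is joined by a $C$-edge, and the other $2p+1$ $C$-edges go to the column terminal.

The cut with the whole path on the row side has weight $c^{2p+1}$. Any other cut contains the edge to the left of the first column-side vertex $i$ and the edge to the right of the last one. If $i$ is odd, the former has type $B$, so the weight is at least $ab$. If $i$ is even, the $C$-edge at $i-1$ leads to $i$ or to the column terminal, and so it is also cut. The weight is then at least $a^2c\geq ab$.

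Hence $\cut(\Gamma)\geq\min\{c^{2p+1},ab\}$ and $\|\Xi u\|^2\lesssim1+\varrho_{p+1}$. The same holds for $v$, which proves the first bound. For $\cU(z)$ each path has one more vertex, whose $C$-edge goes to the column terminal. The same reasoning gives $\cut(\Gamma)\geq\min\{c^{2p+2},a^2\}$, which proves the second bound.

\medskip\noindent\emph{Part (ii).} Let $L=2n-1$. Consider the ladder with rails $1,\dots,L$ and $1',\dots,L'$ and rungs $ii'$ of type $C$. The end edges of the first rail go to the row terminal, and those of the second go to the column terminal. The left end edges have type $B$. The operator $\widehat P_L=\sum_{|w|=L}\proj{x_w}$ is $c^{L/2}$ times the part of the value of this ladder in which no neighbours on a rail are matched.

Define
\[
Z=\frac ca\,\tr_B\widehat P_{L-2}\ox I_{A'} .
\]
For a fixed matrix $X$ we have $t\sum_j\EE K_j^\dg XK_j=(c/a)\tr(X)I$. Hence the matchings that contain the pair $22'$ contribute exactly $\cN(Z)$ to $\widehat P_L$.

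Moreover $\|\tr_B\widehat P_{L-2}\|=c^{L-2}\|M(\Gamma)\|^2$, where $\Gamma$ is the path on $L-2$ vertices with its right end edge at the row terminal and its other open edges at the column terminal. This network has $\cut(\Gamma)\geq a$. So $\|Z\|\lesssim c^{L-1}/a^2=\varrho_n/\lambda$.

Group the remaining matchings by the set $R\subseteq\{1,\dots,L\}\setminus\{2\}$ of indices $i$ for which $ii'$ is matched. Contracting these pairs gives a network $\Gamma_R$. In it each maximal interval of $R$ is removed, and the two rails are joined by a single edge on either side of the interval. If the interval reaches an end of the ladder, the new edge at that end joins the two terminals. No new adjacencies between non-terminal vertices arise. The group belonging to $R$ therefore contributes
\begin{equation}\label{eq:ladder}
c^{L/2}\,M(\Gamma_R)\prod_{\text{intervals}}\Big(\frac{c^{k}}{m\,m'}\Big)^{1/2},
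\end{equation}
where $k$ is the length of the interval and $m,m'$ are the dimensions of the rail edges bordering it. Indeed, each matched rung gives $c^{1/2}$, each interior pair of rail edges gives $1$, and each merged pair of edges leaves one spare normalization factor.

Since $2\notin R$, every interval has $k\leq L-2$. If $k$ is odd, then $mm'=ab$. If $k$ is even, then $k\leq L-3$ and $mm'\geq a^2\geq ab/c$. In both cases $c^k/(mm')\leq\varrho_n/c^2\leq1$.

It remains to show that $\cut(\Gamma_R)\geq ab$. The norm of~\eqref{eq:ladder} is then $\lesssim\sqrt{\varrho_n}$, and summing over $R$ proves (ii).

Suppose first that $R=\emptyset$. The cut between the two rails has weight $c^L\geq ab$. For any other cut we may assume, by symmetry, that the first rail has a vertex on the column side. Then two edges of that rail are cut. If vertex $1$ is on the column side, one of them is the left end edge, and the weight is at least $ab$. Otherwise the rung $11'$ or the left end edge of the second rail is also cut. The weight is then at least $a^2\min\{b,c\}\geq ab$.

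Suppose next that $R\neq\emptyset$. The part of $\Gamma_R$ to the left of $\min R$ and the part to the right of $\max R$ share no edge. The right part contains a path of $A$- and $B$-edges between the terminals, so it contributes at least $a$ to any cut. The left part contributes at least $b$ if one of its edges at a terminal is cut, which always happens when $1\in R$. Otherwise the cut separates $1$ from $1'$. It then contains the rung $11'$ and an edge of the path from $1$ to $1'$ along the joined rails. These contribute at least $ca\geq b$.

\medskip\noindent\emph{Part (iii).} This is an estimate of quantum expander type (cf.~\cite{HastingsExp}). The map $X\mapsto\sum_{j,l}H_{jl}XH_{jl}^\dg$ has matrix $\sum_{j,l}H_{jl}\ox\overline{H_{jl}}$. Let $\Gamma$ be the ladder with two rungs whose left end edges go to the row terminal and whose right end edges go to the column terminal. All four end edges have type $A$. The matrix is $a^2c/b$ times the part of the value of $\Gamma$ in which no neighbours on a rail are matched.

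The matchings containing the first rung contribute $(c^2/b)\tr(\Delta X)I$. Those containing the second contribute $(c^2/b)\tr(X)\Delta$, and the one containing both contributes $(c^2/b)\tr(X)I$. By inclusion and exclusion, the matchings containing a rung total
\[
\frac{c^2}b\big(\tr(\Delta X)I+\tr(X)\Delta-\tr(X)I\big)=\frac{c^2}b\big(\tr(\Delta X)\Delta-\tr(hX)h\big).
\]
Thus $\Theta$ has matrix $(a^2c/b)M(\Gamma)$. The two rails are edge-disjoint paths between the terminals, so $\cut(\Gamma)\geq a^2$. Proposition~\ref{prop:cut} gives $\|\Theta\|_{2\to2}\lesssim ac/b=\lambda$.
\end{proof}

\section{Near orthogonality of long words}\label{app:gram}

In this section we prove Proposition~\ref{prop:gram}. All constants here are universal.

\begin{proof}[Proof of Proposition~\ref{prop:gram}]
Let $v,w$ be words of the same parity and of length at most $L+1$. By Eq.~\eqref{eq:words}, $\langle x_v|x_w\rangle$ is a combination of at most $4^{L+1}$ terms
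\[
f=a^{-1}\tr\big(K_{i_1}^\dg K_{j_1}\cdots K_{i_k}^\dg K_{j_k}\big),\qquad k\leq L+1,
\]
with coefficients of modulus at most $t^{L+1}\leq c^{L+1}$.

By Wick's theorem, $\EE f$ is a sum over the pairings of factors $K$ with factors $K^\dg$ that respect the indices. A pairing of genus $\mathsf g$ with $m\leq k$ closed loops of type $B$ contributes $a^{-2\mathsf g}t^{m-k}\leq a^{-2\mathsf g}$.

The pairings of genus zero are the noncrossing ones. In such a pairing, a pair in the order $K^\dg,K$ has weight $1$, and a pair in the order $K,K^\dg$ has weight $1/t$. Their sum is therefore
\[
f_0=\big\langle e_\emptyset,\ \mathsf k_{i_1}^\dg\mathsf k_{j_1}\cdots\mathsf k_{i_k}^\dg\mathsf k_{j_k}\,e_\emptyset\big\rangle .
\]
To bound the rest, write the sum of $a^{-2\mathsf g}$ over all pairings of $2k$ cyclically ordered points as $\mathrm{Cat}_k\,\beta_k$, where $\mathrm{Cat}_k\leq4^k$ is the Catalan number. The Harer--Zagier recursion (\cite{HZ}; see~\cite[Section 3.3]{AGZ}) states that
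\[
\beta_0=\beta_1=1,\qquad\beta_{k+1}=\beta_k+\frac{k(k+1)}{4a^2}\beta_{k-1}.
\]
So $\beta_k\leq e^{k^3/a^2}$. Since $k\leq\log a+1$, we obtain $|\EE f-f_0|\leq4^k(\beta_k-1)\leq\kappa^k/a^2$.

Differentiating one factor of $f$ with respect to $G$ gives a gradient of norm at most $(ab)^{-1/2}$ times the product of the operator norms of the other factors. Also $\EE\|K_1\|^r\leq\kappa^r$ for $r\leq b$. The Gaussian Poincar\'e inequality and H\"older's inequality give $\operatorname{Var}f\leq\kappa^k/a^2$.

Substituting $\mathsf k_j$ for $K_j$ in Eq.~\eqref{eq:words} turns $x_w$ into an operator that maps $e_\emptyset$ to $e_w$, by induction on $|w|$. Hence the corresponding combination of the numbers $f_0$ equals $\langle e_v,e_w\rangle=\delta_{vw}$. It follows that
\[
\EE\big|\langle x_v|x_w\rangle-\delta_{vw}\big|^2\leq(\kappa c)^{2L+2}/a^2 .
\]
There are at most $c^{2L+4}$ pairs $(v,w)$, and $c\geq2$. Summing over the pairs proves the claim.
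\end{proof}

\end{document}
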